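# Minimum-Entropy Confounders for Time-Varying Treatments

Claude

*Autonomous unpublished manuscript*

## Abstract

A bound on the entropy of unobserved confounders is known to narrow the bounds on a causal effect. We determine what such a bound implies for all effects of a sequence of $T$ treatments jointly. Let $P$ be the observational distribution, and let $Q$ specify the outcome distribution under every treatment policy. We show that the least entropy $H^*$ of a confounder producing both exactly is given by a hypothesis-testing quantity $S$, which generalizes an expected negative log $p$-value. With no assumptions and no dependence on the number of states, $S\le H^*\le S+O(\ln(T+1))$. If $Q$ clears the natural bounds by a relative margin $\gamma$, then $H^*\le S+\ln(1/\gamma)+3.5$ for every horizon. Both logarithms are necessary. It follows that the identified set under an entropy constraint is a convex Kullback–Leibler ball, up to a logarithmic change of radius. It also follows that any latent process can be replaced by one static variable whose entropy is essentially the information that the treatments carry about the process.

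## 1 Introduction

Treatments in medicine, economics and reinforcement learning are often assigned repeatedly, each in response to earlier outcomes (Robins, 1986). If an unobserved variable affects both the assignments and the outcomes, observational data do not determine the value of a new policy. Without further assumptions one obtains only the natural bounds (Manski, 1990; Tian and Pearl, 2000), which are wide when there are many treatment values or many stages. Sensitivity analyses for this setting commonly restrict how the confounder acts over time. Namkoong et al. (2020) allow one confounded decision, while Kallus and Zhou (2020) and Alvarez and Ferrando (2026) study confounders that act within a stage.

Another approach limits the information in the confounder. Geiger et al. (2014) bounded the difference between causal and observed dependence by information-theoretic measures of confounding. Jung and Kang (2026) bounded divergences between observational and interventional distributions using the propensity score. Jiang, Wei and Kocaoglu (2023) assumed that the confounder $Z$ satisfies $H(Z)\le\theta$. They relaxed this nonconvex constraint to $I(Y_x;X)\le\theta$ and obtained a convex program for one probability $P(y\mid do(x))$. The entropy threshold below which their program improves the natural bounds is at most one bit. They suggested that thresholds growing with the number of states would require treating different queries jointly.

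These inequalities are necessary conditions. A converse has to construct a simple confounder with a prescribed effect. For one treatment, Ilse et al. (2021) replaced any confounder by a variable with the same range as the treatment, so its entropy can be as large as that of the treatment. In information theory, replacing mutual information by entropy is the subject of channel simulation (Harsha et al., 2007; Li and El Gamal, 2018), and Goc and Flamich (2024) identified a divergence that gives the code length of causal rejection samplers up to a constant. Those results allow unlimited shared randomness. In a causal model, any randomness shared by treatments and outcomes is part of the confounder and must be counted.

We ask how much confounder entropy is needed to make a system with causal response $Q$ look like $P$. The answer is the amount of evidence that one observed trajectory provides against $Q$, measured by tests that are valid under every treatment policy. Our contributions are the following.

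- We determine the minimum confounder entropy for arbitrary finite alphabets and any horizon. The error is $O(\ln(T+1))$ in general, and it is independent of $T$ under a margin or overlap condition (Theorem 3.6). We also give a constant-factor version for entropies near zero (Theorem 3.7).
- We prove an exact compression theorem for latent processes and describe the whole identified set by one convex program (Theorems 4.1 and 4.2). This gives entropy thresholds that grow with the number of states and with the horizon (Theorem 4.4).
- We show that logarithmic terms are necessary, and that treating the stages separately cannot give these results. Separate confounders for each stage can require entropy $\sqrt T/4$ where one persistent confounder needs less than $8$ (Section 5).

## 2 Background and Notation

**Notations.** Logarithms are natural, $H_b$ is the binary entropy function, and $C$ denotes a universal constant. The observed variables $X_1,Y_1,\dots,X_T,Y_T$ have finite alphabets. Here $X_t$ is a treatment and $Y_t$ is everything recorded before the next treatment. Baseline covariates can be included by making $X_1$ constant.

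A *history* is a sequence $h=(x_1,y_1,\dots,x_t,y_t)$ of length $|h|=t\in\{0,\dots,T\}$, and $h_i$ is its prefix of length $i$. A *trajectory* $\omega$ is a history of length $T$. For a measure $\mu$ on trajectories, $\mu(h)$ and $\mu(hx)$ are the masses of the trajectories that begin with $h$ and $hx$.

**Policies and responses.** A *policy* $A$ and a *response* $K$ are products of conditional probabilities:
$$A(h)=\prod_{i\le |h|}a(x_i\mid h_{i-1}),\qquad K(h)=\prod_{i\le |h|}k(y_i\mid h_{i-1},x_i).$$
The responses are exactly the nonnegative solutions of
$$K(\emptyset)=1,\qquad \sum_yK(hxy)=K(h)\quad\text{for all }x\text{ and }|h|<T.\tag{1}$$
Each product $AK$ is a distribution on trajectories. Conversely, every distribution $\mu$ factors as $A_\mu K_\mu$. The factors are unique where $\mu(h)>0$, and we fix any version elsewhere.

**Confounded models.** A *model* consists of a discrete variable $Z$ with probabilities $\pi_z$, together with a policy $A_z$ and a response $K_z$ for each state. Thus each observed variable may depend on $Z$, on all earlier variables, and on its own independent noise. The model *generates*
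$$P=\sum_z\pi_zA_zK_z,\qquad Q=\sum_z\pi_zK_z .$$
Here $P$ is the observational distribution and $Q(h)=P(y_1,\dots,y_t\mid do(x_1,\dots,x_t))$. An experimenter who assigns all treatments by a policy $A$ observes $AQ$. Hence $Q$ determines the effect of every static, dynamic or randomized policy.

Since $A_z\le1$, every model satisfies the *natural bounds* $P(h)\le Q(h)$. A distribution $P$ and a response $Q$ that satisfy them are called *compatible*. We study
$$H^*(P,Q)=\inf\{H(Z):\text{the model generates }(P,Q)\}.$$
The case $T=1$ is the graph of Jiang et al. (2023).

**Margin and overlap.** A compatible pair has *margin* $\gamma\in(0,1]$ if $P(h)\le(1-\gamma)Q(h)$ whenever $P(h)>0$ and $A_P(h)<1$. The *overlap* of $P$ is $\eta=1-\max a_P(x\mid h)$, with the maximum taken over histories of positive probability. Overlap depends only on the observed data. We read $1/\gamma$ as $\infty$ if there is no margin, and $1/\eta$ as $\infty$ if $\eta=0$.

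**Tests and divergences.** Let $R$ be a response that is positive wherever $P$ is. A *test* is a function $\phi$ from trajectories to $[0,1]$. Its *$R$-size* is its largest rejection probability over all policies,
$$\max_A\sum_\omega A(\omega)R(\omega)\phi(\omega).$$
Let $\beta(\alpha)$ be the largest power $E_P\phi$ among tests of $R$-size at most $\alpha$. The size is computed by backward induction, so $\beta(\alpha)$ is the value of a linear program on the tree of histories. The function $\beta$ is nondecreasing, is at least $\alpha$ on $[0,1]$, and equals $1$ for $\alpha\ge1$. Define
$$S(P,R)=\int_0^1\frac{\beta(\alpha)-\alpha}{\alpha}\,d\alpha,\qquad D(P,R)=E_P\ln\frac{K_P(\omega)}{R(\omega)} .$$
The second quantity is the Kullback–Leibler divergence of $P$ from $A_PR$. We write $S$ and $D$ when $R=Q$. We will use the identity
$$\int_0^b\beta(\alpha)\frac{d\alpha}{\alpha}=S(P,R)+1+\ln b\qquad(b\ge1).\tag{2}$$

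For $T=1$, the Neyman–Pearson lemma gives $S=E_P\ln(1/U)-1$, where $U$ is the randomized likelihood-ratio $p$-value within the observed treatment arm. In that case $S$ is the average over arms of the channel simulation divergence of Goc and Flamich (2024). The definition above extends it to adaptive experiments.

## 3 Minimum Entropy of a Confounder

### 3.1 Lower Bounds via Hypothesis Tests

Within one state of $Z$, the observed data come from a legitimate experiment. A large stratum therefore cannot produce many false rejections. This gives the first bound below. The second is a standard data-processing argument, in the spirit of Raginsky (2011) and Geiger et al. (2014). For a latent variable $W$, write
$$I_W=\sum_{t=1}^TI(X_t;W\mid\omega_{t-1}).$$

**Theorem 3.1.** *Every model that generates $(P,Q)$ satisfies $\beta(\alpha)\le\sum_z\min\{\pi_z,\alpha\}$ for all $\alpha\ge 0$, and hence $H(Z)\ge S$. It also satisfies $H(Z)\ge I_Z\ge D$. The inequality $I_W\ge D$ holds for latent variables $W$ that are not discrete as well.*

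The next lemma is the sequential form of a comparison in Goc and Flamich (2024, Lemma IV.1).

**Lemma 3.2.** *Let $d=D(P,R)$. Then $S(P,R)\le d+\ln(2d+2)$ and $S(P,R)\le2d+0.4$.*

### 3.2 Matching Upper Bounds

We construct a confounder by dividing the observed population into strata.

**Definition 3.3.** A *labelling* of $P$ is a finite random variable $Z$ jointly distributed with $\omega\sim P$. Write $P(h,z)=\pi_zA_z(h)K_z(h)$. The *load* of the labelling at $h$ is
$$\Lambda_Z(h)=\sum_{z:\,P(h,z)>0}\pi_zK_z(h)=\sum_{z:\,P(h,z)>0}\frac{P(h,z)}{A_z(h)} .$$

The load is the interventional probability that the labelling commits to $h$. The response of a stratum to a treatment that it never receives is still free.

**Lemma 3.4.** *If $\Lambda_Z(h)\le Q(h)$ for all $h$, then a model whose confounder has the same distribution as $Z$ generates $(P,Q)$.*

**Lemma 3.5.** *Let $R$ be any response that is positive wherever $P$ is, and let $\lambda\in(0,1]$. There is a labelling of $P$ with*
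$$\Lambda_Z\le P+\lambda R,\qquad H(Z)\le S(P,R)+\ln(1/\lambda)+3.5 .$$

Lemma 3.5 is the main step. Trajectories that are surprising under $R$ must go into small strata. However, selecting trajectories for a stratum changes the response of that stratum at every earlier stage, and these changes can multiply over time. We therefore choose the assignment and the responses together, as a fixed point in which smaller strata have priority on the capacity $\lambda R$. The trajectories that do not fit into strata of size $2^{-j}$ then form a rejection region of size $O(2^{-j}/\lambda)$ under every policy. The power function $\beta$ bounds their probability, and the horizon never enters.

**Theorem 3.6.** *Let $(P,Q)$ be compatible, and let $\kappa=\min\{T,(S+2)/\eta\}$.*

1. *We have $\;S\le H^*(P,Q)\le S+18\ln(1+\kappa)+27$.*
2. *If the pair has margin $\gamma$, then $\;S\le H^*(P,Q)\le S+\ln(1/\gamma)+3.5$.*

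*Each upper bound is met by a model with finitely many latent states that generates $(P,Q)$ exactly.*

Part 2 is immediate from the lemmas. Part 1 needs more work, because there is no spare capacity at a history with $Q(h)=P(h)$. The confounder must determine the treatments along such a history. We show that the labelling of Lemma 3.5 already nearly determines them, and then repair it. We have not optimized the constants.

### 3.3 Bounds for Very Weak Confounders

An additive constant is uninformative when $H^*$ is near zero. In that range a second quantity matters, namely the smallest fraction $\varepsilon$ of the population whose removal can leave the rest unconfounded. Formally, $1-\varepsilon$ is the largest $s$ for which some policy $A_0$ and response $K_0$ satisfy
$$sA_0K_0\le P,\qquad s(1-A_0)K_0\le Q-P\tag{3}$$
on all histories. The maximum exists by compactness.

**Theorem 3.7.** *Let $(P,Q)$ be compatible and let $\nu=\min\{T,1/\gamma\}$. Then*
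$$\max\{S,\;H_b(\min\{\varepsilon,1/2\})\}\;\le\;H^*(P,Q)\;\le\;S+C\varepsilon\ln(2\nu/\varepsilon).$$
*In particular, for a bounded horizon or a fixed margin, the two sides are within a constant factor at every scale.*

## 4 Causal Bounds under an Entropy Constraint

### 4.1 Compressing the Confounder

Let $W$ be any latent variable. It may be continuous, and it may contain new components for every stage.

**Theorem 4.1.** *Suppose a model with latent variable $W$ generates $(P,Q)$. The same pair is generated by a finite confounder $Z$ with*
$$H(Z)\le I_W+C\ln\big((I_W+2)\min\{T,1/\eta\}\big).$$
*If $P(X_1=x\mid W)\le1-\gamma$ almost surely for every $x$, one can achieve*
$$H(Z)\le I_W+\ln(I_W+1)+\ln(1/\gamma)+4.2 .$$

An entropy bound thus restricts causal effects only slightly more than the weaker assumption that the treatments reveal little about the confounder.

### 4.2 The Identified Set

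Fix $P$. Let $\mathcal Q(\theta)$ be the set of responses $Q$ such that some model with $H(Z)\le\theta$ generates $(P,Q)$. Let $\mathcal D(\theta)$ be the convex set of functions $Q$ that satisfy (1), the natural bounds $Q\ge P$, and
$$\sum_\omega P(\omega)\ln\frac{K_P(\omega)}{Q(\omega)}\le\theta .$$

**Theorem 4.2.** *For $\theta\ge0$ and $\Delta=C\ln\big((\theta+2)\min\{T,1/\eta\}\big)$,*
$$\mathcal D(\theta-\Delta)\subseteq\mathcal Q(\theta)\subseteq\mathcal D(\theta).$$

The value of a policy, or the difference between two policies, is linear in $Q$. Optimizing it over $\mathcal D(\theta)$ is a convex program that gives valid bounds. No valid method can give tighter bounds than this program gives at budget $\theta-\Delta$. Likewise, $H^*/D\to1$ whenever $D/\ln(T+1)\to\infty$, so the divergence is the exact asymptotic entropy cost of confounding.

### 4.3 Condition for Improving the Natural Bounds

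Suppose $Y_T$ is binary, and let $\tilde A$ be a policy that gives every treatment positive probability. Consider the probability of $Y_T=1$ under $\tilde A$. Its natural lower bound is $\sum_{\omega:\,y_T=1}\tilde A(\omega)P(\omega)$. We adapt the threshold of Jiang et al. (2023) to this query.

**Definition 4.3.** The *entropy threshold* $\theta^*$ is the infimum of $H(Z)$ over the models that generate $P$ and attain this lower bound.

**Theorem 4.4.** *Let $M=E_P[\mathbf 1\{Y_T=1\}\ln(1/A_P(\omega))]$. Then*
$$M-1/e\;\le\;\theta^*\;\le\;M+C\ln\big((M+2)\min\{T,1/\eta\}\big).$$

For example, if each observed treatment is uniform on $n$ values given the past, then $M=P(Y_T=1)\,T\ln n$. The entropy constraint remains informative far beyond one bit, even with a binary outcome.

## 5 Examples

### 5.1 Comparison with Stagewise Confounders

Call a model *stagewise* if $Z=(Z_1,\dots,Z_T)$ has independent components and $Z_t$ directly affects only $X_t$ and $Y_t$. A construction that confounds each stage separately has this form.

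Let $W_1,\dots,W_T$ be independent uniform signs, let $Y_t=W_t$, and let the sign $X_t$ agree with $W_t$ with probability $(1+\delta)/2$, where $\delta=T^{-1/2}$. The treatments have no effect, but each is slightly correlated with the next outcome.

**Proposition 5.1.** *For $T\ge4$, this pair has $H^*(P,Q)<8$. Every stagewise model that generates it has $H(Z)\ge\sqrt T/4$.*

### 5.2 Necessity of the Logarithmic Terms

**Proposition 5.2.** *For every $T$, there is a compatible pair with binary variables and $\gamma=\eta=1/(T+1)$ such that $S\le2.4$ and $H^*\ge\ln(T+1)-\ln4$.*

Thus the orders $\ln T$ and $\ln(1/\eta)$ in Theorem 3.6 cannot be improved, and the coefficient of $\ln(1/\gamma)$ is optimal. The last example shows why that theorem uses $S$ and not $D$.

**Proposition 5.3.** *For every integer $m\ge1$, there is a compatible pair with $T=1$, $D\le m$ and $H^*\ge D+\ln m-2$.*

## 6 Conclusion

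We characterized the entropy needed to confound a sequence of treatments by the power of tests that are valid under every policy. The characterization covers all policy effects jointly and leads to a convex program that is sharp up to a logarithmic change in the entropy budget.

The results concern models with no exclusion restrictions among the observed variables, and experiments that assign every treatment from the observed history. The confounder that we construct may make some treatments impossible within a stratum, and its construction uses a fixed-point theorem. It remains open to construct it efficiently, and to find the minimum entropy when positivity is required within every stratum.

## References

- Alvarez, A. and Ferrando, S. E. (2026). Sharp causal bounds for dynamic treatment regimes. arXiv:2609.06397.
- Geiger, P., Janzing, D. and Schölkopf, B. (2014). Estimating causal effects by bounding confounding. *UAI*.
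- Goc, D. and Flamich, G. (2024). On channel simulation with causal rejection samplers. arXiv:2401.16579.
- Han, T. S. and Hoshi, M. (1997). Interval algorithm for random number generation. *IEEE Trans. Inf. Theory* 43.
- Harsha, P., Jain, R., McAllester, D. and Radhakrishnan, J. (2007). The communication complexity of correlation. *CCC*.
- Ilse, M., Forré, P., Welling, M. and Mooij, J. M. (2021). Combining interventional and observational data using causal reductions. arXiv:2103.04786.
- Jiang, Z., Wei, L. and Kocaoglu, M. (2023). Approximate causal effect identification under weak confounding. *ICML*. arXiv:2306.13242.
- Jung, Y. and Kang, B. (2026). Information-theoretic causal bounds under unmeasured confounding. *CLeaR*. arXiv:2601.17160.
- Kakutani, S. (1941). A generalization of Brouwer's fixed point theorem. *Duke Math. J.* 8.
- Kallus, N. and Zhou, A. (2020). Confounding-robust policy evaluation in infinite-horizon reinforcement learning. *NeurIPS*.
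- Li, C. T. and El Gamal, A. (2018). Strong functional representation lemma and applications to coding theorems. *IEEE Trans. Inf. Theory* 64.
- Manski, C. F. (1990). Nonparametric bounds on treatment effects. *American Economic Review* 80.
- Namkoong, H., Keramati, R., Yadlowsky, S. and Brunskill, E. (2020). Off-policy policy evaluation for sequential decisions under unobserved confounding. *NeurIPS*.
- Raginsky, M. (2011). Directed information and Pearl's causal calculus. *Allerton*.
- Robins, J. (1986). A new approach to causal inference in mortality studies with a sustained exposure period. *Mathematical Modelling* 7.
- Tian, J. and Pearl, J. (2000). Probabilities of causation: bounds and identification. *Ann. Math. Artif. Intell.* 28.
- Ville, J. (1939). *Étude critique de la notion de collectif*. Gauthier-Villars.

## Appendix A. Proofs of Theorem 3.1 and Lemma 3.2

**Proof of Theorem 3.1.** Let $\phi$ have $Q$-size at most $\alpha$. Since $\pi_zK_z\le Q$,
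$$\pi_z\sum_\omega A_zK_z\phi\le\sum_\omega A_zQ\phi\le\alpha .$$
The left side is also at most $\pi_z$. Summing over $z$ gives the bound on $\beta$. For $0<\pi\le1$ we have $\int_0^1\min\{\pi,\alpha\}\,d\alpha/\alpha=\pi+\pi\ln(1/\pi)$. By (2), $S+1\le1+H(Z)$.

For a general latent variable $W\sim\pi$, compare the joint distributions $\pi(dw)A_wK_w$ and $\pi(dw)A_PK_w$. Their divergence is $E\ln(A_W(\omega)/A_P(\omega))=I_W$. Their trajectory marginals are $P$ and $A_PQ$, so data processing gives $D\le I_W$. For discrete $Z$, the chain rule gives $I_Z\le I(\omega;Z)\le H(Z)$. ∎

**Proof of Lemma 3.2.** Write $s=S(P,R)$. It is finite because $\beta(\alpha)\le\alpha\max K_P/R$, with the maximum over the support of $P$.

Let $U$ be the randomized likelihood-ratio $p$-value for the null $A_PR$ against the alternative $P$. It is uniform under the null. A test of $R$-size at most $\alpha$ has level at most $\alpha$ under this null, so the Neyman–Pearson lemma gives $\beta(\alpha)\le P(U\le\alpha)$. Integrating gives $s+1\le E_P\ln(1/U)$.

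For $u\in[0,1)$, the Gibbs variational inequality gives
$$u\,E_P\ln(1/U)\le d+\ln\int_0^1v^{-u}\,dv=d-\ln(1-u).$$
Taking $u=s/(s+1)$ yields $s\le d+\ln(1+s)$. Since $\ln(1+s)\le\ln2+(s-1)/2$, we get $s\le2d+0.4$. Substituting this back gives $s\le d+\ln(2d+2)$. ∎

## Appendix B. Proof of Lemma 3.4

Recall that $\Lambda_Z\le Q$. Keep the probabilities $\pi_z$ and the policies $A_z$. We define the responses by induction on length so that $\sum_z\pi_zK_z(h)=Q(h)$. This holds at the empty history.

Suppose it holds at $h$, and fix $x$. Call $z$ *active* if $P(hx,z)>0$. For active $z$, set $k_z(y\mid h,x)=P(hxy,z)/P(hx,z)$. Such a state was active at all earlier steps of $h$, so $K_z(h)$ has the value given by the labelling. Consequently
$$\sum_{z\text{ active}}\pi_zK_z(h)\,k_z(y\mid h,x)=\Lambda_Z(hxy).$$
By the induction hypothesis and (1), the remaining states have total weight
$$r:=\sum_{z\text{ inactive}}\pi_zK_z(h)=\sum_y\big(Q(hxy)-\Lambda_Z(hxy)\big).$$
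Every term on the right is nonnegative. For inactive $z$, set $k_z(y\mid h,x)=(Q(hxy)-\Lambda_Z(hxy))/r$, or any distribution if $r=0$. Then $\sum_z\pi_zK_z(hxy)=Q(hxy)$.

The model differs from the labelling only at pairs $(h,x)$ that the state $z$ reaches with probability zero. Its observational distribution is therefore $P$. ∎

## Appendix C. Proof of Lemma 3.5

Recall that we need $\Lambda_Z\le P+\lambda R$ and $H(Z)\le S(P,R)+\ln(1/\lambda)+3.5$. We use three standard tools.

**Stopping inequality** (the argument of Ville, 1939). Let $F$ be a nonnegative linear combination of responses with total weight $b$. Then the event
$$\{\omega:\ R(h)\le F(h)\text{ for some prefix }h\text{ of }\omega\}\tag{4}$$
has $R$-size at most $b$. Indeed, the shortest such prefixes define disjoint sets of trajectories. Summing over these prefixes gives $\sum A(h)R(h)\le\sum A(h)F(h)\le b$ for every policy $A$.

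**Interval representation** (as in Han and Hoshi, 1997). Given a policy $A$ and $w>0$, let $\Gamma(\emptyset)=[0,w)$. Cut $\Gamma(h)$ into consecutive half-open intervals $\Gamma(hx)$ with lengths proportional to $a(x\mid h)$, and put $\Gamma(hxy)=\Gamma(hx)$. Then $|\Gamma(h)|=wA(h)$. For any interval $c\subseteq[0,w)$ of positive length, the function $h\mapsto|c\cap\Gamma(h)|/|c|$ is a policy.

**Kakutani's theorem** (1941). A correspondence from a nonempty compact convex subset of $\mathbb R^n$ to itself, with closed graph and nonempty convex values, has a fixed point.

**Step 1: assigning levels.** Put $s_j=2^{-j}$. Choose $m$ so that $s_m\le\lambda R(h)/2$ whenever $P(h)>0$. Given responses $K_0,\dots,K_m$ and a trajectory $\omega$ in the support of $P$, define
$$F_j=\sum_{i=j}^ms_iK_i,\qquad r_j(\omega)=\max_{0\le t\le T}\frac{2F_j(\omega_t)}{\lambda R(\omega_t)} .$$
The numbers $r_j(\omega)$ are nonincreasing in $j$. The empty prefix gives $r_0(\omega)>1$, and the choice of $m$ gives $r_m(\omega)\le1$. Call $j\in\{1,\dots,m\}$ *allowed* for $\omega$ if
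$$r_j(\omega)\le1\le r_{j-1}(\omega).$$
At least one level is always allowed.

Consider pairs $(\xi,k)$. Here $\xi(\cdot\mid\omega)$ is a distribution on $\{0,\dots,m\}$ for each $\omega$ in the support, and $k$ lists the conditional probabilities that define $K_0,\dots,K_m$. These pairs form a finite product of simplices. Put $\mu_j(\omega)=P(\omega)\xi(j\mid\omega)$. Map $(\xi,k)$ to the set of all $(\xi',k')$ such that

- each $\xi'(\cdot\mid\omega)$ is supported on the levels allowed for $\omega$ under $k$;
- $\mu_j(hxy)=\mu_j(hx)\,k'_j(y\mid h,x)$ for all $j,h,x,y$.

This set is nonempty and convex. The graph is closed, because $r_j$ is continuous in $k$, the inequalities defining allowed levels are weak, and the second condition is a system of continuous equations.

Take a fixed point, and let $J$ be the level drawn from $\xi(\cdot\mid\omega)$. Then $J$ is almost surely allowed for $\omega$. Moreover, for each $j$ with $w_j:=P(J=j)>0$, there is a policy $A_j$ such that $\mu_j=w_jA_jK_j$.

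**Step 2: splitting levels into strata.** Let $\Gamma_j$ be the interval representation of $A_j$ on $[0,w_j)$. Cut $[0,w_j)$ into $n_j=\lceil w_j/s_j\rceil$ equal cells $c_{j,i}$, each of length at most $s_j$. Define the labelling by
$$P\big(\omega,\,Z=(j,i)\big)=|c_{j,i}\cap\Gamma_j(\omega)|\,K_j(\omega).$$
Summing over $i$ gives $\mu_j(\omega)$, so this is a labelling of $P$. The stratum $(j,i)$ has probability $|c_{j,i}|$ and response $K_j$.

**Step 3: the load.** The cells that meet the interval $\Gamma_j(h)$ have total length at most $w_jA_j(h)+2s_j$. Hence level $j$ contributes at most $\mu_j(h)+2s_jK_j(h)$ to the load at $h$. It contributes nothing if $\mu_j(h)=0$.

Suppose $P(h)>0$, and let $j_0$ be the least level with $\mu_{j_0}(h)>0$. This level is allowed for some trajectory through $h$. Therefore
$$\sum_{j:\,\mu_j(h)>0}s_jK_j(h)\le F_{j_0}(h)\le\lambda R(h)/2 .\tag{5}$$
This proves $\Lambda_Z\le P+\lambda R$.

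**Step 4: the entropy.** At the empty history, (5) gives $\sum_{j:w_j>0}s_j\le1/2$. Using $n_j\le w_j/s_j+1$ and Jensen's inequality,
$$H(Z)=\sum_jw_j\ln\frac{n_j}{w_j}\le\sum_jw_j\ln\frac1{s_j}+\sum_jw_j\ln\Big(1+\frac{s_j}{w_j}\Big)\le E[J]\ln2+\ln\frac32 .$$

If $J>j$, then $r_j(\omega)\ge r_{J-1}(\omega)\ge1$. So $\omega$ lies in the event (4) for $F=2F_j/\lambda$, whose total weight is at most $4s_j/\lambda$. It follows that $P(J>j)\le\beta(4s_j/\lambda)$. By monotonicity, $\beta(b)\ln2\le\int_b^{2b}\beta(\alpha)\,d\alpha/\alpha$. Summing over $j\ge0$ and using (2),
$$E[J]\ln2\le\int_0^{8/\lambda}\beta(\alpha)\frac{d\alpha}{\alpha}=S(P,R)+1+\ln\frac8\lambda .$$
Thus $H(Z)\le S(P,R)+\ln(1/\lambda)+1+\ln12$, and $1+\ln12<3.5$. ∎

## Appendix D. Proof of Theorem 3.6

The lower bounds follow from Theorem 3.1.

**Part 2.** Apply Lemma 3.5 with $R=Q$ and $\lambda=\gamma$. If $P(h)=0$, the load at $h$ is zero. If $P(h)>0$ and $A_P(h)=1$, then $A_z(h)=1$ in every stratum present at $h$, so the load is $P(h)$. In every other case it is at most $P(h)+\gamma Q(h)\le Q(h)$. Lemma 3.4 gives the model.

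**Part 1.** Call $h$ *tight* if $Q(h)\le2P(h)$. The empty history is tight. Let $\tau$ be the length of the longest tight prefix of $\omega$, and put $\ell=\ln(1+E\tau)$.

**Step 1: a first labelling.** Lemma 3.5 with $R=Q$ and $\lambda=1$ gives a labelling $Z'$ with
$$\Lambda_{Z'}\le P+Q,\qquad H(Z')\le S+3.5 .$$
Denote its strata by $(\pi_z,A_z,K_z)$, and let $\rho=A_{Z'}(\omega_\tau)$. At tight histories we have $\Lambda_{Z'}\le3P$. The second formula in Definition 3.3 therefore gives, for each $t$,
$$E\big[\mathbf 1\{\tau=t\}/\rho\big]\le\sum_{h\text{ tight},\,|h|=t}\Lambda_{Z'}(h)\le3 .$$
Hence $E[\rho^{-1}(\tau+1)^{-2}]\le3\sum_{n\ge1}n^{-2}<5$. By Jensen's inequality,
$$E\ln(1/\rho)\le\ln5+2\ell .\tag{6}$$

**Step 2: determining the treatments up to time $\tau$.** List the dyadic rationals of $[0,1)$ as $u_1,u_2,\dots$ in order of denominator. The first $2^k$ of them are the multiples of $2^{-k}$. Let $\Gamma_z$ be the interval representation of $A_z$ on $[0,1)$. Let $N$ be the least index with $u_N\in\Gamma_{Z'}(\omega_\tau)$. This interval has length $\rho$, so $N\le2/\rho$.

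Put $V=(\tau,N)$. Every positive integer random variable $L$ satisfies $H(L)\le2E\ln L+1/2$, by comparison with the distribution proportional to $n^{-2}$. Apply this to $\tau+1$ and to $N$. With (6), we obtain
$$H(V)\le(2\ell+\tfrac12)+(2\ln10+4\ell+\tfrac12)\le6\ell+6 .\tag{7}$$
Given $Z'=z$ and $V=(t,n)$, each treatment $X_i$ with $i\le t$ is determined by the preceding history. It is the unique $x$ with $u_n\in\Gamma_z(\omega_{i-1}x)$.

**Step 3: restoring the load.** Conditioning on $V$ changes the responses, so we split once more. Let $P_{z,v}$ be the distribution of $\omega$ given $(Z',V)=(z,v)$. The response $K_z$ is positive wherever $P_{z,v}$ is. Apply Lemma 3.5 to each $P_{z,v}$ with $R=K_z$ and $\lambda=1/4$. Call the new label $Z''$, and put $Z=(Z',V,Z'')$.

The load of $Z$ is the average over $(z,v)$ of the conditional loads. Each conditional load at $h$ is at most $P_{z,v}(h)+K_z(h)/4$, and it vanishes if $P(h,z)=0$. Hence
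$$\Lambda_Z(h)\le P(h)+\tfrac14\Lambda_{Z'}(h)\le P(h)+\tfrac12Q(h).$$
If $h$ is not tight, this is at most $Q(h)$.

If $h$ is tight, every trajectory through $h$ has $\tau\ge|h|$. By Step 2, the policy of every stratum of $Z$ present at $h$ then equals $1$ at $h$. So $\Lambda_Z(h)=P(h)\le Q(h)$. By Lemma 3.4, $Z$ yields a model that generates $(P,Q)$.

**Step 4: the entropy.** By the definition of $D$ and the chain rule,
$$E\,D(P_{Z',V},K_{Z'})=\sum_tI(Y_t;V\mid\omega_{t-1},X_t,Z')\le H(V).$$
Lemmas 3.2 and 3.5 give $H(Z''\mid Z',V)\le2H(V)+0.4+\ln4+3.5$. Together with (7),
$$H(Z)\le S+3H(V)+9\le S+18\ell+27 .$$

**Step 5: the mean of $\tau$.** It remains to show that $E\tau\le\kappa$. Clearly $\tau\le T$. Suppose $\eta>0$. If $\tau\ge t$, then almost surely
$$Q(\omega_\tau)\le2A_P(\omega_\tau)K_P(\omega_\tau)\le2e^{-\eta t}K_P(\omega_\tau).$$
The stopping inequality with $F=2e^{-\eta t}K_P$ gives $P(\tau\ge t)\le\beta(2e^{-\eta t})$. By monotonicity and (2),
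$$\eta\,E\tau\le\eta\sum_{t\ge1}\beta(2e^{-\eta t})\le\int_0^2\beta(\alpha)\frac{d\alpha}{\alpha}\le S+2 .$$
This completes the proof. ∎

## Appendix E. Proof of Theorem 3.7

In any model, $Q-P=\sum_z\pi_z(1-A_z)K_z$. Each state therefore satisfies (3) with $s=\pi_z$, so $\pi_z\le1-\varepsilon$. Put $\varepsilon'=\min\{\varepsilon,1/2\}$. Then $\pi$ is majorized by $(1-\varepsilon',\varepsilon')$, and $H(Z)\ge H_b(\varepsilon')$. Together with Theorem 3.1, this proves the lower bound.

For the upper bound, take $A_0,K_0$ that satisfy (3) with $s=1-\varepsilon$. Adding the two inequalities gives $(1-\varepsilon)K_0\le Q$. If $\varepsilon=0$, normalization forces $P=A_0K_0$ and $Q=K_0$, so $H^*=0$. Otherwise let $r=1-(1-\varepsilon)^2\in[\varepsilon,2\varepsilon]$, and define
$$P'=\frac{P-(1-r)A_0K_0}{r},\qquad Q'=\frac{Q-(1-r)K_0}{r}.$$
Then $P'$ is a distribution, $Q'$ is a response, and
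$$rP'\le P,\qquad\varepsilon Q\le rQ'\le Q,\qquad r(Q'-P')\ge\varepsilon(Q-P).$$
Thus $(P',Q')$ is compatible. It has margin $\varepsilon\gamma$ if $(P,Q)$ has margin $\gamma$.

Since $Q\le2Q'$, the power function of the new pair satisfies $r\beta'(\alpha)\le\min\{r,\beta(2\alpha)\}$. Splitting the integral at $\varepsilon/2$ gives
$$rS(P',Q')\le\int_0^{\varepsilon}\beta(\alpha)\frac{d\alpha}{\alpha}+r\ln\frac2\varepsilon\le S+\varepsilon+2\varepsilon\ln\frac2\varepsilon .$$

By Theorem 3.6, the pair $(P',Q')$ has a model with entropy at most $S(P',Q')+C\ln(2\nu/\varepsilon)$. Give this model total weight $r$, and add the state $(1-r,A_0,K_0)$. The result generates $(P,Q)$, and its entropy is at most
$$H_b(r)+rS(P',Q')+Cr\ln(2\nu/\varepsilon).$$
Since $H_b(r)\le2\varepsilon\ln(e/\varepsilon)$, the upper bound follows after enlarging $C$. The last statement holds because $\varepsilon\ln(2/\varepsilon)\le C H_b(\varepsilon')$. ∎

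## Appendix F. Proofs of Theorems 4.1, 4.2 and 4.4

Suppose $(P,Q)$ is compatible and $D\le b$. Lemma 3.2 gives $S\le D+\ln(2b+2)$ and $\kappa\le2(b+2)\min\{T,1/\eta\}$. By Theorem 3.6, some model generates $(P,Q)$ with
$$H(Z)\le D+C\ln\big((b+2)\min\{T,1/\eta\}\big).\tag{8}$$

**Proof of Theorem 4.1.** The pair is compatible, and $D\le I_W$ by Theorem 3.1. The first claim is (8) with $b=I_W$. Under the additional hypothesis, $A_W(h)\le1-\gamma$ at every nonempty history, so the pair has margin $\gamma$. Part 2 of Theorem 3.6 and Lemma 3.2 give the second claim, since $3.5+\ln2<4.2$. ∎

**Proof of Theorem 4.2.** The right inclusion follows from Theorem 3.1 and the natural bounds. The left inclusion is (8) with $b=\theta$. ∎

**Proof of Theorem 4.4.** Since $\tilde A$ is positive, the natural lower bound is attained exactly when $Q(\omega)=P(\omega)$ for all $\omega$ with $y_T=1$. These trajectories then contribute $M$ to $D$. Let $p=P(Y_T=0)$. By the log-sum inequality, the other trajectories contribute at least $p\ln p\ge-1/e$. Theorem 3.1 gives $\theta^*\ge M-1/e$.

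For the upper bound, let $Q=K_P$ on histories shorter than $T$. For $|h|=T-1$, put
$$Q(hx1)=P(hx1),\qquad Q(hx0)=K_P(h)-P(hx1).$$
Then $Q(hx0)\ge K_P(hx0)$. So $Q$ is a compatible response that attains the natural lower bound and has $D\le M$. Apply (8) with $b=M$. ∎

## Appendix G. Proofs of Propositions 5.1–5.3

**Proof of Proposition 5.1.** Each stage contributes $\ln2-H_b((1+\delta)/2)\le\delta^2$ to $I_W$, so $I_W\le1$. Since $\delta\le1/2$, Theorem 4.1 applies with $\gamma=1/4$. It gives $H^*\le1+\ln8+4.2<8$.

Now take a stagewise model, a stage $t$, and a history $h$ of length $t-1$. All expectations below are conditional on $h$. Define the following functions of $Z_t$:
$$u=E[X_t\mid Z_t],\qquad v=E[Y_t\mid Z_t],\qquad m_\pm=\sum_yy\,k_{Z_t}(y\mid h,\pm1).$$
The variable $Z_t$ is independent of the past under both observation and intervention. Outcomes are independent uniform signs under $Q$, so $Em_+=Em_-=0$.

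Put $f=(m_++m_-)/2$ and $g=(m_+-m_-)/2$. Then $|g|\le1$, $v=f+ug$, and $E[X_tY_t\mid Z_t]=g+uf$. Consequently
$$\delta=E[uf]=E[uv]-E[u^2g]\le\tfrac32Eu^2+\tfrac12Ev^2 .$$
Both $X_t$ and $Y_t$ are uniform given $h$. Pinsker's inequality gives $Eu^2\le2I(X_t;Z_t\mid h)$ and $Ev^2\le2I(Y_t;Z_t\mid h)$. Thus $\delta\le4H(Z_t)$. Summing over $t$ gives $H(Z)\ge T\delta/4=\sqrt T/4$. ∎

**Proof of Proposition 5.2.** Put $n=T+1$, and let $N$ be uniform on $\{1,\dots,n\}$. Under $P$, all outcomes are $0$. Treatments are $0$ before time $N$, equal to $1$ at time $N$, and fair coins afterwards. The value $N=n$ means that all treatments are $0$.

Let $o_t$ be the all-zero history of length $t$, so that $P(o_t)=1-t/n$. Define $Q$ by
$$Q(o_t)=P(o_t)+1/n\qquad(1\le t\le T),$$
and let the outcome be $0$ at every step at which the current treatment or any earlier variable equals $1$.

Consider a history in the support of $P$ whose first nonzero treatment is at time $i\le T$. It has $P(h)\le1/n$ and $Q(h)=Q(o_{i-1})\ge(n-i+1)/n\ge2/n$. Together with the values at $o_t$, this shows that the pair is compatible with margin $1/n$. Its overlap is also $1/n$. On the support of $P$ we have $K_P=1$ and $Q(\omega)\ge(n-N+1)/n$. Hence $D\le\ln n-\frac1n\ln n!\le1$, and Lemma 3.2 gives $S\le2.4$.

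Take any model that generates the pair. Let $\bar N(z)$ be the largest value of $N$ that has positive probability given $z$. If $\bar N(z)>t$, the state $z$ reaches $o_t$ with positive probability. The outcome $1$ is never observed, so $K_z(o_t)=1$. Therefore
$$P(\bar N(Z)>t)\le Q(o_t)=P(N>t)+1/n .$$
Summing over $t=1,\dots,T$ shows that the nonnegative integer $\bar N-N$ has mean less than $1$. Its entropy is at most $\ln4$, the entropy of the geometric distribution with mean $1$. Hence
$$H(Z)\ge H(\bar N)\ge H(N)-H(\bar N-N)\ge\ln n-\ln4 .$$
This proves the proposition. ∎

**Proof of Proposition 5.3.** Under $P$, let $X$ be uniform on $2^m$ values, and let $Y$ be independent of $X$ and uniform on $\{1,\dots,m\}$. Put $Q(x,y)=2^{-y}$ for $1\le y\le m$, and give the remaining mass to an extra outcome $0$. The pair is compatible, and
$$D=\tfrac{m+1}2\ln2-\ln m\le m .$$
For $y\ge1$, the test $\mathbf 1\{Y\ge y\}$ has size at most $2^{1-y}$. So $\beta(\alpha)\ge P(2^{1-Y}\le\alpha)$, and (2) gives $S+1\ge\frac{m-1}2\ln2$. By Theorem 3.1, $H^*\ge S\ge D+\ln m-1-\ln2$. ∎
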